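\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}

\title{A sharp trade-off between equations and sampled columns\\
in double-block Bregman-Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} sparse recovery, nonlinear equations, column sampling,
Bregman distance, phase transition

\begin{abstract}
We determine how many columns a Bregman-Kaczmarz step must update in order to
recover a sparse solution of an underdetermined system. For $m$ weakly nonlinear
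equations with random sign coefficients, and steps that use one row and $\tau$
random columns, the boundary of recovery is the curve $m_*/m+\tau_*/\tau=1$. The
numbers $m_*$ and $\tau_*$ are explicit and of order $s\ln(n/s)$, for $s$ nonzeros
among $n$ unknowns. On one side of the curve, uniform row sampling converges
linearly to the sparse solution. On the other side, no row selection rule reaches
it unless the residual first blows up. For greedy rows, any sign matrix and any
tangential cone constant below one, we also prove convergence from a random start
to a nearly optimal solution. This gives exact recovery with $O(s\ln^3 n)$ columns
per step for random matrices.
\end{abstract}

\section{Introduction}\label{sec1}

Sparse solutions of a system $F(x)=0$, with $F:\R^n\to\R^m$, are commonly sought
through the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \varphi(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2
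\quad\text{s.t.}\quad F(x)=0 .
\end{equation}
For a linear system with matrix $A$, the linearized Bregman method \cite{Yin} and
the sparse Kaczmarz method \cite{LSW,SL} solve \eqref{eq:P}, because their dual
iterates stay in the range of $A^T$. They therefore inherit the recovery theory of
the convex program \cite{LY,ALMT}. For Gaussian matrices, large $\lambda$ and
$s\ll n$, this theory leads to the Donoho--Tanner threshold of about $2s\ln(n/s)$
equations \cite{DT}. Gower, Lorenz and Winkler \cite{GLW} extended the iteration
to nonlinear systems. To make a step cheaper, Bao et al.\ restricted the update to
a random block of $\tau$ columns \cite{BJ}, and then combined this with greedy
rows in the greedy double-block nonlinear Bregman-Kaczmarz (GDBNK) method
\cite{BL}.

The convergence theorem of \cite{BL} does not address sparse recovery. It requires
a smooth $\varphi$, a Jacobian of full column rank, and $\tau>\delta n/2$, where
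$\delta$ is the relaxation parameter. The admissible range of $\tau$ is left open
there. When $m<n$ there is a real obstacle: column sampling moves the dual iterate
out of the range of $A^T$, so the limit need not solve \eqref{eq:P}. For the same
reason, randomized Gauss--Seidel misses the least-norm solution \cite{MNR}. Decay
of the residual, as proved for a doubly stochastic Gauss--Seidel method in
\cite{RHRL}, does not tell which solution is found.

We find the range of $\tau$, with its constant, for random sign matrices and steps
that use one row. For an $s$-sparse solution $\hat x$, put
\begin{equation}\label{eq:stars}
L=\ln\frac ns,\qquad
m_*=2L\Bigl(s+\frac{2\varphi(\hat x)}{\lambda^2}\Bigr),\qquad
\tau_*=\frac{2\delta L\,\varphi(\hat x)}{\lambda^2}.
\end{equation}
Theorem \ref{thm1} shows that recovery has a phase transition at
\[
\frac{m_*}{m}+\frac{\tau_*}{\tau}=1 .
\]
The number $m_*$ is the leading term of the statistical dimension \cite{ALMT} that
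governs the convex program. The second fraction is the price of column sampling.
Uniform row sampling attains the threshold. The converse holds for every row rule,
including the greedy one, among runs whose residual does not grow by a power of
$n$. Theorem \ref{thm2} gives a positive result for the greedy rule, with a block
size that exceeds $\tau_*$ by a factor of order $\ln^2n$.

The mechanism is that column sampling adds a martingale to every dual coordinate,
and its variance is tied to the Bregman distance that has to be removed. Several
ingredients have precedents. Comparison with a dynamics on the true support is
used in \cite{ORXYY}, and keeping dual noise below the soft threshold is used in
\cite{SWL}. A change of the selected solution through accumulated sampling noise
appears in \cite{PPF} for diagonal linear networks. The shift property of
exponential perturbations in Theorem \ref{thm2} is borrowed from \cite{KV}. The
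main new step is in the converse, where stopped likelihood-ratio martingales
produce a certificate of failure that is valid for adaptive row choices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $a_i$ for the rows of
$A$, and $A_j$ for its columns. The support of $\hat x\ne0$ is $S$, $s=|S|$, and
$\hat z=\hat x+\lambda\sign(\hat x)$, so that $m_*=2L\|\hat z\|^2/\lambda^2$.
Soft thresholding is $S_\lambda$, the projection onto the coordinates in $J$ is
$P_J$, and $\one_i$ is the $i$th unit vector. For a sequence,
$\Delta X_k=X_{k+1}-X_k$.

Section \ref{sec2} presents the method and auxiliary lemmas. Section \ref{sec3}
proves the two theorems. Section \ref{sec4} evaluates the thresholds, and Section
\ref{sec5} concludes.

\section{Double-block nonlinear Bregman-Kaczmarz method}\label{sec2}

We begin with the assumptions.

\begin{assumption}\label{as1}
$F_i(x)=f_i(\ip{a_i}{x})$, where $a_i\in\{\pm1\}^n$, $f_i\in C^1(\R)$ and $f_i'$
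has no zero. Moreover $F(\hat x)=0$, and for some $0\le\eta<1$,
\[
|F_i(x)-\ip{\nabla F_i(x)}{x-\hat x}|\le\eta|F_i(x)|\qquad\text{for all $x$ and $i$}.
\]
\end{assumption}

The form $f_i(\ip{a_i}{x})$ is forced when the componentwise tangential cone
condition of \cite{BL} holds on all of $\R^n$. Indeed, that condition makes
$F_i(x')=F_i(x)$ equivalent to $\ip{\nabla F_i(x)}{x'-x}=0$. The level sets of a
nonconstant $F_i$ are then disjoint hyperplanes, hence parallel. The additional
restriction here is that the entries of $a_i$ have equal modulus. The Newton
residuals $r_i(x)=F_i(x)/f_i'(\ip{a_i}{x})$ satisfy
\begin{equation}\label{eq:tcc}
|r_i(x)-\ip{a_i}{x-\hat x}|\le\eta|r_i(x)| .
\end{equation}

\begin{assumption}\label{as2}
The vector $\hat x$ is deterministic, and the entries of $A$ are independent
uniform signs. For a constant $c_0>1$,
\[
n^{1/c_0}\le s\le n^{1-1/c_0},\qquad
\frac m{sL},\ \frac\tau{sL},\ \delta\in[c_0^{-1},c_0],\qquad
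\sum_{j\in S}\Bigl(\Bigl|\frac{\hat x_j}\lambda\Bigr|^2
+\Bigl|\frac{\hat x_j}\lambda\Bigr|^{-1/2}\Bigr)\le c_0s .
\]
\end{assumption}

\begin{algorithm}[htbp]
\caption{Double-block nonlinear Bregman-Kaczmarz method with one row per step}
\label{alg}
\begin{algorithmic}[1]
\Require $z_0\in\R^n$, $x_0=S_\lambda(z_0)$, $\delta>0$, $1\le\tau\le n$
\For{$k=0,1,\dots$}
\State Choose a row $i_k$
\State Draw $J_k\subset\{1,\dots,n\}$ uniformly with $|J_k|=\tau$, independently of the past
\State $z_{k+1}=z_k-\delta\,\dfrac{F_{i_k}(x_k)}{\|P_{J_k}\nabla F_{i_k}(x_k)\|^2}\,
P_{J_k}\nabla F_{i_k}(x_k)$
\State $x_{k+1}=S_\lambda(z_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{row rule} in Algorithm \ref{alg} may use $F$, $\hat x$, the past and extra
randomness. The \emph{uniform rule} draws $i_k$ uniformly and independently. A
\emph{greedy rule} takes any row with $|F_{i_k}(x_k)|^2\ge\theta\max_i|F_i(x_k)|^2$,
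where $\theta\in(0,1]$. For $\theta=1$, and in the absence of ties, this is the
GDBNK method.

Let $\mathcal F_k$ contain everything known just before $J_k$ is drawn, including
$i_k$, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$. Put
\[
\alpha=\delta/\tau,\qquad p=\tau/n,\qquad h=\alpha p=\delta/n,\qquad
\rho_k=r_{i_k}(x_k),\qquad e_k=x_k-\hat x .
\]
Under Assumption \ref{as1} the update is $\Delta z_k=-\alpha\rho_kP_{J_k}a_{i_k}$.
Hence
\begin{equation}\label{eq:dec}
z_k=z_0+A^Ty_k+\xi_k,\qquad
\Delta y_k=-h\rho_k\one_{i_k},\qquad
\Delta\xi_k=-\alpha\rho_k(P_{J_k}-pI)a_{i_k},
\end{equation}
with $y_0=0$ and $\xi_0=0$. The sequence $\xi_k$ is a martingale. We measure its
size by the \emph{clock} $v_0=0$, $\Delta v_k=\alpha h\rho_k^2$. The Bregman
distance from $S_\lambda(z)$ to $\hat x$ is
\[
D(z)=\tfrac12\|S_\lambda(z)\|^2-\ip z{\hat x}+\varphi(\hat x),\qquad D_k=D(z_k).
\]
It is convex, and its gradient $S_\lambda(z)-\hat x$ is $1$-Lipschitz.

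\begin{lemma}\label{lem1}
With $e=S_\lambda(z)-\hat x$,
\begin{equation}\label{eq:D}
\tfrac12\|e\|^2\le D(z)\le\tfrac12\|e\|^2
+2\lambda\sum_{j\in S:\ |e_j|\ge|\hat x_j|}|\hat x_j| ,
\end{equation}
and $\sqrt{2D}$ is $1$-Lipschitz. Under Assumption \ref{as1}, with
$N_k=\#\{j:|z_{k,j}|+\alpha|\rho_k|>\lambda\}$,
\begin{equation}\label{eq:step}
\E_kD_{k+1}\le D_k-h\bigl(1-\eta-\tfrac12\alpha N_k\bigr)\rho_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
With $x=S_\lambda(z)$ we have
$D(z)=\frac12\|e\|^2+\sum_{j\in S}(\lambda|\hat x_j|-(z_j-x_j)\hat x_j)$. Each
summand lies in $[0,2\lambda|\hat x_j|]$ and vanishes if $x_j\hat x_j>0$. This
gives \eqref{eq:D}, and $\|\nabla D\|^2\le2D$ gives the Lipschitz bound. The
function $D$ is separable, and it is affine in each coordinate on
$[-\lambda,\lambda]$. So only the $N_k$ counted coordinates contribute to the
second-order remainder, and
$\E_kD_{k+1}\le D_k-h\rho_k\ip{a_{i_k}}{e_k}+\frac12p\alpha^2\rho_k^2N_k$. Now use
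\eqref{eq:tcc}.
\end{proof}

\begin{lemma}\label{lem2}
Let Assumption \ref{as1} hold.
\begin{itemize}
\item[(i)] $\E_k(\Delta\xi_{k,j})^2=(1-p)\Delta v_k$,
$\|\Delta\xi_k\|^2=n(1-p)\Delta v_k$, and
$\E_k\ip w{\Delta\xi_k}^2\le\|w\|^2\Delta v_k$ for $\mathcal F_k$-measurable $w$.
\item[(ii)] For each $j$, let $X_{k,j}$ be a square integrable martingale starting
at $0$, with $\Delta X_{k,j}$ an $\mathcal F_k$-measurable multiple of
$1_{\{j\in J_k\}}-p$. Then $\E(\sum_jX_{k,j})^2\le2\sum_j\E X_{k,j}^2$.
\item[(iii)] If $\alpha|\rho_k|\le B$ for all $k$ before a stopping time $\kappa$,
then for $t,\bar v>0$ and $u\in\R$,
\[
\PP\bigl(\exists k\le\kappa:\ |\xi_{k,j}|\ge u,\ v_k\le\bar v\mid\mathcal F_0\bigr)
\le2\exp\bigl(-tu+\tfrac12t^2e^{tB}\bar v\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The indicator vector of $J_k$ has covariance $\frac n{n-1}p(1-p)$ times an
orthogonal projection, and this factor is at most $\min\{p,2p(1-p)\}$. This gives
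(i) and (ii). A centered variable with $|X|\le B$ satisfies
$\E e^{\pm tX}\le\exp(\frac12t^2e^{tB}\E X^2)$. So (iii) follows from the maximal
inequality for nonnegative supermartingales.
\end{proof}

Below, ``w.h.p.'' means with probability tending to one as $n\to\infty$, uniformly
over the admissible data.

\begin{lemma}\label{lem3}
Under Assumption \ref{as2} there is $c_1=c_1(c_0)\in(0,1)$ such that, w.h.p.,
\begin{gather}
\|A_S^TA_S/m-I\|\le L^{-1/4},\qquad
\|A^Ty\|\ge\tfrac12\sqrt n\,\|y\|\quad\text{for all }y,\label{eq:A1}\\
\tfrac12m\|w\|^2\le\|Aw\|^2\le2m\|w\|^2\quad
\text{if $w$ has at most $c_1s$ nonzeros outside $S$}.\label{eq:A2}
\end{gather}
\end{lemma}

\begin{proof}
An $N\times d$ matrix $B$ of independent signs satisfies
$\PP(\|B^TB/N-I\|>t)\le2\cdot9^de^{-ct^2N}$ for $0<t<1$; see
\cite[Section 9.1]{FR}. Apply this to $A_S$, to $A^T$, and to the matrices
$A_{S\cup U}$ with $|U|=\lfloor c_1s\rfloor$. There are at most $e^{2c_1sL}$ such
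sets $U$ for large $n$, while $m\ge sL/c_0$.
\end{proof}

\section{Convergence analysis}\label{sec3}

\begin{theorem}\label{thm1}
For all $c_0>1$ and $\varepsilon\in(0,1)$ there are positive constants
$b,\eta_0,c_2,C_2,n_0$ with the following property. Let Assumptions \ref{as1} and
\ref{as2} hold with $\eta\le\eta_0$ and $n\ge n_0$. Run Algorithm \ref{alg} from
$z_0=0$, and let
\[
\mathcal R=\bigl\{x_k\to\hat x\ \text{ and }\ \sup\nolimits_k|\rho_k|\le bs\lambda\bigr\}.
\]
\begin{itemize}
\item[(i)] Suppose that $m_*/m+\tau_*/\tau\le1-\varepsilon$ and that the uniform
rule is used. With probability at least $1-\varepsilon$, the event $\mathcal R$
occurs, every iterate has at most $2s$ nonzeros, and
\[
\|x_k-\hat x\|^2\le C_2s\lambda^2e^{-c_2\mu k/n}\quad\text{for all }k,
\qquad \mu=\min\Bigl\{1,\min_{j\in S}\frac{|\hat x_j|}\lambda\Bigr\}.
\]
\item[(ii)] If $m_*/m+\tau_*/\tau\ge1+\varepsilon$, then
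$\PP(\mathcal R)\le\varepsilon$ for every row rule.
\end{itemize}
\end{theorem}

The initial residuals are $O(\lambda\sqrt{sL})$ w.h.p. So the second condition in
$\mathcal R$ excludes only runs in which a residual exceeds the largest initial one
by a factor of order $\sqrt{s/L}$.

\begin{proof}
By scaling, let $\lambda=1$. Put
\[
W=\|\hat z\|^2/m,\qquad V=\alpha\varphi(\hat x),\qquad\text{so that}\qquad
m_*/m+\tau_*/\tau=2L(W+V).
\]
Jensen's inequality gives $\|\hat x\|_1\ge s/c_0^2$. Thus $\varphi(\hat x)$ and
$\|\hat z\|^2$ are of order $s$, while $W$, $V$ and $\alpha s$ are of order $1/L$,
and $L$ is of order $\ln n$. The constants $c,C$ depend only on $c_0$. The terms
$o(\cdot)$, $O(\cdot)$ and the exponents $c'>0$ may also depend on $\varepsilon$
and on the parameters $\gamma,T$ below.

\medskip\noindent\textbf{Part (i).}
Let $b>0$ be arbitrary. We choose $\gamma$ small in terms of $c_0,\varepsilon,b$,
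then $T$ large, then $\eta_0\le1/4$ small, and finally $n$ large.

\smallskip\noindent\emph{Step 1: a reference path.}
Let $k_1=\lceil T/h\rceil$ and $u_0=0$. Put $e_k^\circ=\nabla D(u_k)$ and
$u_{k+1}=u_k-he_k^\circ$ for $k<k_1$, and $u_k=u_{k_1}$ afterwards. Each
coordinate of $u_k$ moves monotonically from $0$ towards $\hat z_j$. So $u_k$ is
supported on $S$, $\|u_k\|\le\|\hat z\|$ and $\|e_k^\circ\|\le\|\hat x\|$. The
standard estimates for gradient descent on a smooth convex function give
\begin{equation}\label{eq:gd}
h\sum_{k<k_1}\|e_k^\circ\|^2\le\frac{\varphi(\hat x)}{1-h/2},\qquad
D(u_{k_1})\le\frac{\|\hat z\|^2}{2T}.
\end{equation}
Let $\mathcal G$ be the event that \eqref{eq:A1} and \eqref{eq:A2} hold and that
$\|Ae_k^\circ\|_\infty\le C\sqrt{sL}$ for $k<k_1$. It holds w.h.p., by Lemma
\ref{lem3} and Hoeffding's inequality.

Put $y_k^\circ=Au_k/m$. On $\mathcal G$, $\|y_k^\circ\|^2\le(1+o(1))W$. Let
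$\mathcal K$ consist of $\lceil L\rceil+1$ almost equally spaced indices from $0$
to $k_1$. On $\mathcal G$, every $y_k^\circ$ is within $o(\sqrt{s/m})$ of some
$y_l^\circ$ with $l\in\mathcal K$. Define
\[
d_k=\sqrt{m/s}\,\|y_k-y_k^\circ\|,\qquad
\zeta_{k,j}=\Bigl(\max_{l\in\mathcal K}|\ip{A_j}{y_l^\circ}|+|\xi_{k,j}|-1
+\frac\varepsilon8\Bigr)_+\quad(j\notin S).
\]
Set $\kappa=0$ outside $\mathcal G$. On $\mathcal G$, let $\kappa$ be the first
$k$ at which one of the following fails:
\begin{itemize}
\item[(a)] $d_k\le\gamma$;
\item[(b)] $v_k\le(1+\gamma)V$;
\item[(c)] $\|\zeta_k\|+\|P_S\xi_k\|\le L^{-1/4}\sqrt s$;
\item[(d)] if $k\ge k_1$, then $D_k\le\gamma^2s(1-h\mu/48)^{k-k_1}$.
\end{itemize}

\smallskip\noindent\emph{Step 2: sparsity and small steps.}
Suppose that $\mathcal G$ occurs and that (a) and (c) hold at time $k$. For a
suitable $l\in\mathcal K$ and all $j\notin S$,
\[
|z_{k,j}|\le1-\varepsilon/8+g_j,\qquad
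g_j=\zeta_{k,j}+|\ip{A_j}{y_k-y_l^\circ}| .
\]
By \eqref{eq:A2}, any $\lfloor c_1s\rfloor$ coordinates of $g$ have norm at most
$(2d_k+o(1))\sqrt s\le3\gamma\sqrt s$. For small $\gamma$, fewer than $c_1s$
indices $j\notin S$ can therefore have $|z_{k,j}|>1-\varepsilon/16$. In particular,
$x_k$ has at most $2s$ nonzeros, and \eqref{eq:A2} applies to $e_k$ and to
$e_k-e_k^\circ$. On $S$ we use \eqref{eq:dec}, \eqref{eq:A1} and (c). Together
these give
\begin{equation}\label{eq:close}
\|P_{S^c}x_k\|+\|P_Sz_k-u_k\|\le(4d_k+o(1))\sqrt s .
\end{equation}
The same bound holds for $\|e_k-e_k^\circ\|$.

Now let $k<\kappa$. If $k<k_1$, then
$\|Ae_k\|_\infty\le C\sqrt{sL}+\sqrt{2s}\,\|e_k-e_k^\circ\|$. If $k\ge k_1$, then
$\|Ae_k\|_\infty\le\sqrt{2s}\sqrt{2D_k}\le2\gamma s$. In both cases
\begin{equation}\label{eq:small}
\|r(x_k)\|_\infty\le C\gamma s\le bs,\qquad
\alpha|\rho_k|\le C\gamma/L,\qquad N_k\le2s .
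\end{equation}
All assertions of (i) thus hold on $\{\kappa=\infty\}$. It remains to bound
$\PP(\kappa<\infty)$.

\smallskip\noindent\emph{Step 3: the sampling noise.}
By \eqref{eq:small}, $\Delta v_k=o(V)$ for $k<\kappa$, so
$v_\kappa\le(1+2\gamma)V$. Fix $j\notin S$ and apply Lemma \ref{lem2}(iii) with
$t=2L$, conditionally on $A$. Then average over $A_j$. This column is independent
of the vectors $y_l^\circ$, and $\E e^{t|\ip{A_j}y|}\le2e^{t^2\|y\|^2/2}$ for
fixed $y$. For $u\ge0$ we obtain
\begin{align*}
\PP\Bigl(\mathcal G,\ \sup_{k\le\kappa}\zeta_{k,j}>u\Bigr)
&\le CL\exp\Bigl(-2L\bigl(1-\tfrac\varepsilon8+u\bigr)+2L^2(1+C\gamma)(W+V)\Bigr)\\
&\le CL\,e^{-(1+\varepsilon/2)L}e^{-2Lu},
\end{align*}
where we used $2L(W+V)\le1-\varepsilon$. Since $ne^{-L}=s$, integration gives
$\E[1_{\mathcal G}\sup_{k\le\kappa}\|\zeta_k\|^2]\le Cse^{-\varepsilon L/2}$.
Doob's inequality gives $\E\sup_{k\le\kappa}\|P_S\xi_k\|^2\le Cs/L$. Hence,
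w.h.p., (c) holds for all $k\le\kappa$.

\smallskip\noindent\emph{Step 4: the times $k\le k_1$.}
For $k<\min\{\kappa,k_1\}$ we have $\|e_k\|\le C\sqrt s$. By \eqref{eq:tcc},
\eqref{eq:A2} and \eqref{eq:close},
\begin{equation}\label{eq:res}
\|r(x_k)-Ae_k^\circ\|\le C\sqrt{ms}\,(d_k+\eta+o(1)).
\end{equation}
Averaged over $i_k$, the increment $\Delta y_k$ has mean $-hr(x_k)/m$ and second
moment $h^2\|r(x_k)\|^2/m\le Ch^2s$. The martingale part of $\sqrt{m/s}\,y_k$ thus
has second moment at most $CThm=o(1)$. Since $\Delta y_k^\circ=-hAe_k^\circ/m$,
w.h.p.
\[
d_k\le Ch\sum_{l<k}(d_l+\eta)+o(1)\qquad\text{for all }k\le\min\{\kappa,k_1\}.
\]
Gronwall's inequality gives $d_k\le e^{CT}\eta+o(1)$ in this range.

The increment $\Delta v_k$ has mean $\alpha h\|r(x_k)\|^2/m$. By \eqref{eq:A1},
\eqref{eq:gd} and \eqref{eq:res}, these means sum to at most
$(1+CTe^{CT}\eta+o(1))V$. The martingale part of $v_k$ has variance $o(V^2)$,
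because $\Delta v_k=o(V)$ and $v_\kappa\le2V$. Finally, \eqref{eq:gd},
\eqref{eq:close} and the Lipschitz bound for $\sqrt{2D}$ control $D_{k_1}$. If
$\eta_0$ is small enough, then w.h.p.
\begin{equation}\label{eq:k1}
\kappa>k_1,\qquad d_{k_1}\le\gamma/2,\qquad v_{k_1}\le(1+\gamma/2)V,\qquad
D_{k_1}\le Cs/T .
\end{equation}

\smallskip\noindent\emph{Step 5: the times $k\ge k_1$.}
Let $\E'_k$ denote the conditional expectation before $i_k$ is drawn. For
$k_1\le k<\kappa$, \eqref{eq:step}, \eqref{eq:A2} and \eqref{eq:small} give
\begin{equation}\label{eq:desc}
\E'_kD_{k+1}\le D_k-\frac h{2m}\|r(x_k)\|^2,\qquad
\frac1m\|r(x_k)\|^2\ge\frac18\|e_k\|^2 .
\end{equation}
By \eqref{eq:D}, $D_k\le3\|e_k\|^2/\mu$, so $\E'_kD_{k+1}\le(1-h\mu/48)D_k$. Given
\eqref{eq:k1}, condition (d) therefore fails at $\kappa$ with probability at most
$C/(\gamma^2T)$. Summing \eqref{eq:desc} shows that $v_\kappa-v_{k_1}$ has
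conditional mean at most $2\alpha D_{k_1}\le CV/T$.

For (a) we use a length estimate of \L ojasiewicz type. By H\"older's inequality,
the sum in \eqref{eq:D} is at most
$\|e_k\|^{6/5}(\sum_{j\in S}|\hat x_j|^{-1/2})^{2/5}$. Since $\|e_k\|^2\le s$, it
follows that $(D_k/s)^{5/6}\le C\|e_k\|/\sqrt s$. Concavity and \eqref{eq:desc}
now yield
\[
\E'_k(D_{k+1}/s)^{1/6}\le(D_k/s)^{1/6}-c\,\frac{h\|r(x_k)\|}{\sqrt{ms}} .
\]
The last fraction is the norm of the drift of $\sqrt{m/s}\,y_k$. So the expected
total drift on $[k_1,\kappa]$ is at most $CT^{-1/6}$. The martingale part has
second moment at most $2hmD_{k_1}/s=o(1)$. By Markov's and Doob's inequalities,
\[
\PP(\kappa<\infty)\le C\gamma^{-2}T^{-1/6}+o(1),
\]
which is below $\varepsilon$ for large $T$ and $n$.

\medskip\noindent\textbf{Part (ii).}
Let $\gamma=\varepsilon/40$, $\eta_0\le\gamma$ and
$\beta=(1+\varepsilon/4)/(W+V)$. Then $\beta$ is of order $L$, and
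$2L(W+V)\ge1+\varepsilon$ implies
\begin{equation}\label{eq:beta}
\tfrac12\beta^2(W+V)\le(1-\varepsilon/5)L .
\end{equation}
We freeze the process, by setting $\rho_k=0$, from the first $k$ with
$|\rho_k|>bs$. This changes nothing on $\mathcal R$. Now
\begin{equation}\label{eq:jump}
\|\Delta\xi_k\|_\infty\le Cb/L,\qquad
\|\Delta z_k\|^2=n\Delta v_k=O(s/L),\qquad \Delta v_k=o(V).
\end{equation}
On $\mathcal R$ we have $P_Sz_k\to\hat z$ and $\limsup_k|z_{k,j}|\le1$ for
$j\notin S$. We shall construct weights on $S^c$ under which the average of
$z_{k,j}$ exceeds $1$.

\smallskip\noindent\emph{Step 1: an upper bound for the clock.}
Let $\Pi$ be the orthogonal projection onto $\ker A$, and let
$Y_k=n+\|\Pi z_k\|^2=n+\|\Pi\xi_k\|^2$. Lemma \ref{lem2}(i) and \eqref{eq:jump}
give
\[
\E_k\Delta Y_k\ge(n-\tau-m)\Delta v_k\ge\tfrac n2\Delta v_k,\qquad
\E_k(\Delta Y_k)^2\le(8+2s)Y_k\Delta v_k,\qquad Y_{k+1}\ge\tfrac12Y_k .
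\]
Since $Y_{k+1}^{-1}\le Y_k^{-1}-Y_k^{-2}\Delta Y_k+2Y_k^{-3}(\Delta Y_k)^2$, the
sequence $1/Y_k$ is a supermartingale. Let $\nu$ be the first time with
$Y_k\ge nL$. The probability that $\nu<\infty$ and $Y_k$ later falls below $3n$ is
at most $3/L$. On $\mathcal R$, however, $\limsup Y_k\le2n+\|\hat z\|^2<3n$. At the
cost of probability $3/L$, we may therefore freeze the process at $\nu$ as well.
Then $Y_k\le2nL$, and the first inequality above gives
\begin{equation}\label{eq:vup}
\E[v_\infty\mid A]\le4L .
\end{equation}
So $\xi_k$ converges to some $\xi_\infty$. By Lemma \ref{lem2}(i), w.h.p.\
$\|\xi_\infty\|=o(L\sqrt n)$ and $\ip{\xi_\infty}{\hat z}=o(s)$.

From now on, statements on $\mathcal R$ are meant up to an event of probability
$o(1)$. By \eqref{eq:A1}, on $\mathcal R$ the sequence $y_k$ has a cluster point
$y$, and
\begin{equation}\label{eq:cert}
\|y\|\le L,\qquad \ip y{A\hat z}=\|\hat z\|^2+o(s),\qquad
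\ip{A_j}y+\xi_{\infty,j}\le1\quad(j\notin S).
\end{equation}

\smallskip\noindent\emph{Step 2: a lower bound for the clock.}
In this part, let $\kappa$ be the first time with $v_k\ge(1-\gamma)V$. Then
$v_\kappa\le V$. We claim that $\kappa<\infty$ on $\mathcal R$.

The martingale with increments $1_{\{k<\kappa,\,D_k<D_0\}}\ip{e_k}{\Delta\xi_k}$
has variance at most $2D_0V$. So its maximal modulus is $o(s)$ w.h.p. On
$\mathcal R$ we have $D_k\to0$ by \eqref{eq:D}. Let $k_0$ be the last index with
$D_{k_0}\ge D_0=\varphi(\hat x)$. By \eqref{eq:jump} and Lemma \ref{lem1},
$D_{k_0+1}\ge D_0-o(s)$. Convexity and \eqref{eq:tcc} give
\[
D_{k+1}\ge D_k-(1+\eta)\Delta v_k/\alpha+\ip{e_k}{\Delta\xi_k}.
\]
If $\kappa=\infty$, summation over $k>k_0$ yields
$0\ge\bigl(1-(1+\eta)(1-\gamma)\bigr)\varphi(\hat x)-o(s)
\ge\gamma^2\varphi(\hat x)-o(s)$. This is false for large $n$, which proves the
claim.

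\smallskip\noindent\emph{Step 3: weights that depend on the columns.}
Let $w=\beta A\hat z/m$. It depends only on $A_S$. By \eqref{eq:A1} and Hoeffding's
inequality, w.h.p.\ $\|w\|^2=(1+o(1))\beta^2W$ and
$\|w\|_\infty\le C\sqrt{L/s}$. Fix such an $A_S$, and for $j\notin S$ put
\[
G_j=\frac{e^{\ip w{A_j}}}{\prod_i\cosh w_i}\,
1_{\{\ip w{A_j}\le\|w\|^2+\gamma L\}}
\ \le\ \bar G:=e^{\beta^2W/2+2\gamma L}.
\]
Without the indicator, $G_j$ is the density of a law under which $A_j$ has
independent entries with means $\tanh w_i$. By Hoeffding's inequality, the excluded
event has probability at most $\exp(-\gamma^2L^2/(2\|w\|^2))\le n^{-c'}$ under this
law. Under the same law, $\ip u{A_j}$ has second moment at most $1+\|w\|^2$ for
every unit vector $u$. The Cauchy--Schwarz inequality and
$|\tanh w_i-w_i|\le|w_i|^3$ then give, with a smaller $c'$,
\[
|\E G_j-1|+\|\E[G_jA_j]-w\|\le n^{-c'} .
\]
Put $B=e^{\beta^2V/2+\gamma L}$. By \eqref{eq:beta},
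\begin{equation}\label{eq:budget}
m\bar GB/n\le CLe^{-\varepsilon L/8}.
\end{equation}
Write $\avg$ for the average over $j\notin S$. Since $\E G_j^2\le\bar G$ and
$\|A_j\|^2=m$, Chebyshev's inequality shows that w.h.p.
\begin{equation}\label{eq:G}
|\avg G_j-1|+\|\avg G_jA_j-w\|\le n^{-c'} .
\end{equation}
We now condition on a matrix $A$ that satisfies \eqref{eq:G}.

\smallskip\noindent\emph{Step 4: weights that depend on the noise.}
Let $M_{0,j}=1$. Call step $k$ \emph{live} for $j$ if $k<\kappa$ and
$M_{k,j}\le B$. Put $M_{k+1,j}=M_{k,j}(1+\beta\Delta\xi_{k,j})$ at live steps, and
$M_{k+1,j}=M_{k,j}$ otherwise. For small $b$ we have
$|\beta\Delta\xi_{k,j}|\le Cb\le1/2$. So $M_{k,j}$ is a martingale with values in
$[0,2B]$, and $\E M_{\infty,j}^2\le2B$. Define
\[
\pi_j=G_jM_{\infty,j}/(n-s)\ge0\qquad(j\notin S).
\]
By Lemma \ref{lem2}(ii), the martingale $\avg G_j(M_{k,j}-1)A_j$ has second moment
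at most $Cm\bar GB/n$. The same holds without the factor $A_j$. Doob's inequality,
\eqref{eq:budget} and \eqref{eq:G} give, w.h.p.,
\begin{equation}\label{eq:pi}
\sup_k|\avg G_jM_{k,j}-1|+\Bigl\|\sum_j\pi_jA_j-w\Bigr\|\le n^{-c'} .
\end{equation}

Let $Q_j$ be the probability measure with density $M_{\infty,j}$. At a live step,
put $X=\beta\Delta\xi_{k,j}$. Under $Q_j$, the increment of $\ln M_{k,j}$ has
conditional mean
\[
\E_k[(1+X)\ln(1+X)]\le\tfrac12(1+Cb)\beta^2\Delta v_k
\]
and conditional second moment at most $C\beta^2\Delta v_k$. Choose $b$ so small
that these means sum to at most $\beta^2V/2+\gamma L/2$. The martingale part of
$\ln M_{k,j}$ has variance $O(L)$, so $Q_j(M_{\infty,j}>B)=O(1/L)$. Hence the
indices with $M_{\infty,j}>B$ have total $\pi$-weight $o(1)$ w.h.p. With
\eqref{eq:pi}, this gives
\begin{equation}\label{eq:live}
\avg G_jM_{k,j}1_{\{k\text{ live for }j\}}\ge1-o(1)\qquad\text{for all }k<\kappa .
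\end{equation}

Next consider, for $k\le\kappa$,
\[
X_{k,j}=M_{k,j}\xi_{k,j}
-\beta(1-p)\sum_{l<k}M_{l,j}1_{\{l\text{ live for }j\}}\Delta v_l .
\]
Under $\PP$ this is a martingale of the type in Lemma \ref{lem2}(ii), because its
increment is a centered function of $1_{\{j\in J_k\}}$. Under $Q_j$, the sequence
$\xi_{k,j}$ has total drift in $[0,\beta V]$ and martingale variance at most $2V$
up to time $\kappa$. So $\E[M_{\kappa,j}\xi_{\kappa,j}^2]\le C$. Also
$\E\sum_{l<\kappa}M_{l,j}\Delta v_l=\E[M_{\infty,j}v_\kappa]\le V$. With
$M_{k,j}\le2B$, these bounds give $\E X_{\kappa,j}^2\le CB$. By Lemma
\ref{lem2}(ii) and \eqref{eq:budget}, $\avg G_jX_{\kappa,j}=o(1)$ w.h.p. In view of
\eqref{eq:live},
\[
\sum_j\pi_j\xi_{\kappa,j}\ge(1-\gamma)\beta V-o(1)\qquad\text{if }\kappa<\infty .
\]
The vector $\pi$ is known at time $\kappa$, and on the event \eqref{eq:pi} it
satisfies $\|\pi\|^2\le C\bar GB/n\le n^{-c'}$. By Lemma \ref{lem2}(i) and
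\eqref{eq:vup}, the last display therefore remains true w.h.p.\ with $\xi_\infty$
in place of $\xi_\kappa$.

\smallskip\noindent\emph{Step 5: conclusion.}
Multiply the last inequality in \eqref{eq:cert} by $\pi_j$ and sum over
$j\notin S$. On $\mathcal R$, Steps 2 and 4 and \eqref{eq:cert} give
\[
1+o(1)\ge\ip yw-Ln^{-c'}+(1-\gamma)\beta V-o(1)
\ge(1-\gamma)\beta(W+V)-o(1).
\]
But $(1-\gamma)\beta(W+V)=(1-\varepsilon/40)(1+\varepsilon/4)>1$. Hence
$\PP(\mathcal R)=o(1)$.
\end{proof}

The proof of (i) does not extend to greedy rows, for which $y_k$ need not follow
the reference path. A random initial subgradient, also used in the experiments of
\cite{BL}, removes the need to follow $y_k$.

\begin{theorem}\label{thm2}
There is an absolute constant $C_3$ with the following property. Let Assumption
\ref{as1} hold with any sign matrix $A$, any $\eta<1$ and $n\ge2$. Let
$0<\varepsilon\le1/2$ and $\ell=\ln(n/\varepsilon)$. Let the entries of $z_0$ be
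independent with density $e^{-|t|/\sigma}/(2\sigma)$, where
$\sigma=\varepsilon\lambda/(10\ell)$. Suppose that a greedy rule is used and that
\begin{equation}\label{eq:tau}
\tau\ge\frac{C_3\,\delta\,\ell^2}{1-\eta}
\Bigl(m+\frac{\ell\,\varphi(\hat x)}{\varepsilon^3\lambda^2}\Bigr).
\end{equation}
Then, with probability at least $1-\varepsilon$, the iterates converge to a point
$\bar x$ with
\[
F(\bar x)=0,\qquad
\varphi(\bar x)\le\frac{1+\varepsilon}{1-\varepsilon}\,\min_{F(x)=0}\varphi(x).
\]
On the same event $\bar x=\hat x$, provided that
\begin{equation}\label{eq:nsp}
\lambda\|P_{S^c}w\|_1\ge3\|\hat z\|\,\|P_Sw\|\qquad\text{for all }w\in\ker A .
\end{equation}
\end{theorem}

\begin{proof}
Here $C$ denotes absolute constants. With probability at least $1-\varepsilon/8$ we
have $\|z_0\|_\infty\le9\ell\sigma\le\lambda/2$. Then $x_0=0$ and
$D_0\le2\varphi(\hat x)$.

\smallskip\noindent\emph{Step 1: a bound on the support that is uniform in $y$.}
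For $y\in\R^m$, clip the entries of $A^Ty$ to $[-2\lambda,2\lambda]$ and round them
down to multiples of $\sigma$. Call the result $q(y)$. It is determined by the
position of $y$ relative to $H\le n(4\lambda/\sigma+2)$ closed half-spaces. So it
takes at most $(H+1)^m\le e^{Cm\ell}$ values.

For a fixed value $q$, let $N^\pm(q)=\#\{j:|q_j+z_{0,j}|>\lambda\pm3\sigma\}$. A
shift by $6\sigma$ changes the density of $z_{0,j}$ by a factor of at most $e^6$.
Hence $\E N^-\le e^6\E N^+$. A sum $N$ of independent indicators satisfies
$\frac12\E N-u\le N\le2\E N+u$ with probability at least $1-2e^{-u}$. Take
$u=Cm\ell$. With probability at least $1-\varepsilon/8$,
\[
N^-(q(y))\le C\bigl(N^+(q(y))+m\ell\bigr)\qquad\text{for all }y .
\]
Suppose that $\|\xi_k\|_\infty\le\sigma$. Every $j$ with
$|z_{k,j}|>\lambda-\sigma$ is counted by $N^-(q(y_k))$, and every $j$ counted by
$N^+(q(y_k))$ has $|x_{k,j}|\ge\sigma$. Both statements also hold for clipped
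entries, since $\|z_0\|_\infty\le\lambda/2$ and $\sigma\le\lambda/20$. Therefore
\begin{equation}\label{eq:count}
\#\{j:|z_{k,j}|>\lambda-\sigma\}\le C\bigl(m\ell+\|x_k\|^2/\sigma^2\bigr).
\end{equation}

\smallskip\noindent\emph{Step 2: the noise stays small.}
Fix $z_0$ with the two properties above, and let
$\Phi=16\varphi(\hat x)/\varepsilon$. Let $\kappa$ be the first time with
$D_k>\Phi$ or $\|\xi_k\|_\infty>\sigma$. For $k<\kappa$ we have
$\|x_k\|^2\le8\Phi$. So the count in \eqref{eq:count} is at most
$K=C(m\ell+\Phi/\sigma^2)$, and
\[
(1-\eta)|\rho_k|\le\|e_k\|_1\le\sqrt{8K\Phi}+\Phi/\lambda\le CK\sigma .
\]
By \eqref{eq:tau}, $\alpha K\ell/(1-\eta)\le C/C_3$. For large $C_3$ it follows
that $\alpha|\rho_k|\le\sigma/(8\ell)$, that $N_k\le K$, and by \eqref{eq:step}
that
\[
\E_kD_{k+1}\le D_k-\frac{1-\eta}{2\alpha}\Delta v_k\qquad(k<\kappa).
\]
With probability at least $1-\varepsilon/4$, this gives
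$\sup_{k\le\kappa}D_k\le\Phi$ and
$v_\kappa\le2\alpha\Phi/(1-\eta)\le\sigma^2/(100\ell)$. Now apply Lemma
\ref{lem2}(iii) with $t=8\ell/\sigma$ and $u=\sigma$. Outside a further event of
probability $2ne^{-7\ell}\le\varepsilon/8$, we get $\|\xi_k\|_\infty<\sigma$ for
all $k\le\kappa$. So $\kappa=\infty$ and $v_\infty<\infty$ with probability at
least $1-\varepsilon$.

\smallskip\noindent\emph{Step 3: the limit.}
On this event $x_k$ and $z_k$ are bounded, $\rho_k\to0$, and $\xi_k$ converges
almost surely. Hence $F_{i_k}(x_k)\to0$, and the greedy rule gives $F(x_k)\to0$.
Put $\zeta=z_0+\xi_\infty$, so that $\|\zeta\|_\infty\le\varepsilon\lambda$. By
\eqref{eq:tcc}, the solution set of $F(x)=0$ is $\hat x+\ker A$. Every cluster
point $(\bar x,\bar z)$ satisfies
\[
F(\bar x)=0,\qquad \bar z\in\partial\varphi(\bar x),\qquad
\bar z-\zeta\in\operatorname{range}A^T .
\]
Thus $\bar x$ is the unique minimizer of $\psi=\varphi-\ip\zeta\cdot$ on the
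solution set, and $x_k\to\bar x$. The bound on $\varphi(\bar x)$ follows from
$|\ip\zeta x|\le\varepsilon\varphi(x)$. Finally, since
$\|\hat z\|\ge\lambda\sqrt s$,
\[
\psi(\hat x+w)-\psi(\hat x)
\ge(1-\varepsilon)\lambda\|P_{S^c}w\|_1-(1+\varepsilon)\|\hat z\|\,\|P_Sw\| .
\]
Under \eqref{eq:nsp} this is nonnegative on $\ker A$, so $\bar x=\hat x$.
\end{proof}

Suppose that $\|\hat x\|^2=O(s\lambda^2)$. Then \eqref{eq:nsp} follows from a
sufficiently small restricted isometry constant of order $2s$. It holds w.h.p.\ for
random sign matrices when $m$ is a large multiple of $s\ln(en/s)$
\cite[Theorems 6.13 and 9.2]{FR}. For fixed $\varepsilon$, $\delta$ and $\eta$,
condition \eqref{eq:tau} then asks for $O(s\ln^3n)$ columns.

\section{Numerical illustration}\label{sec4}

This section evaluates the asymptotic formulas and reports no simulations. By
\eqref{eq:stars}, $\tau_*=\frac\delta2(m_*-2sL)$. The recovery region of Theorem
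\ref{thm1} can thus be written as
\[
m>m_*,\qquad \tau>\frac{\delta m}2\cdot\frac{m_*-2sL}{m-m_*}.
\]
The numerator is the excess of $m_*$ over the Donoho--Tanner value. The denominator
is the number of spare equations.

\begin{example}
Let the nonzero entries of $\hat x$ be independent standard normal variables, as in
the first experiment of \cite{BL}. The last condition of Assumption \ref{as2} holds
w.h.p.\ by the law of large numbers, and
$\varphi(\hat x)/s\to\lambda\sqrt{2/\pi}+1/2$. This gives the following limits.
\begin{center}
\begin{tabular}{lcccc}
\hline
$\lambda$ & $1$ & $2$ & $5$ & $10$\\
\hline
$m_*/(sL)$ & $7.19$ & $4.10$ & $2.72$ & $2.34$\\
$\tau_*/(\delta sL)$ & $2.60$ & $1.05$ & $0.36$ & $0.17$\\
\hline
\end{tabular}
\end{center}
For $\lambda=2$, $\delta=1.2$ and $m=2m_*$, the critical block size is about
$2.5\,s\ln(n/s)$. For the same $\delta$, the step-size condition of \cite{BL}
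requires $\tau>0.6\,n$.
\end{example}

\section{Conclusions}\label{sec5}

For weakly nonlinear systems with random sign coefficients, equations and sampled
columns can be traded against each other along the curve $m_*/m+\tau_*/\tau=1$.
Both add variance to the dual coordinates outside the support, and recovery fails
once the total exceeds $\lambda^2/(2\ln(n/s))$. The block size is therefore set by
the sparsity and depends on $n$ only through a logarithm.

Three questions remain open. The first is whether greedy rows attain the same
constant. The second is whether the residual bound in Theorem \ref{thm1}(ii) can be
dropped. The third is how the threshold changes for steps with several rows, or for
rows whose entries have unequal moduli.

\end{document}
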